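\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fu}{\mathfrak u}
\newcommand{\fz}{\mathfrak z}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

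\title{Spaces of symmetric matrices with a Markov spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which diffusions arise as the spectrum of a Brownian motion on a linear space of real symmetric matrices. If the spectrum is only required to be Markov, with one transition kernel for all starting matrices, then up to a change of coordinates one obtains exactly the images of Brownian motion under Laplacian algebras. Clifford systems provide examples with no symmetry other than $\pm\Id$. If instead the eigenvalues have a constant carr\'e du champ on some open set, then they are linear forms in the radial part of Brownian motion on the tangent space of a symmetric space. On each factor of rank at least two, we also determine the matrices.
\end{abstract}

\section{Introduction}

The eigenvalues of a Brownian motion on real symmetric, Hermitian or quaternionic matrices form a diffusion process, as Dyson \cite{Dyson} discovered. Other linear spaces of matrices share this property. Katori and Tanemura \cite{KT} treated the chiral and Altland--Zirnbauer classes, Bakry and Zani \cite{BZ} the symmetric matrices on standard Clifford algebras, and Li \cite{Li} two octonionic models. The method of \cite{BZ} is to apply the Laplace operator and its carr\'e du champ to the characteristic polynomial $P$, and to check that the results depend only on $P$. Whether this succeeds is decided there by the sign structure of the algebra. For standard Clifford algebras the spectral measure contains a factor $\prod|\lambda_i-\lambda_j|^a$, where $a\in\{1,2,4\}$ follows Bott's periodicity.

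No group enters this computation. It is therefore natural to reverse the problem. \emph{Which diffusions can be obtained in this way from an arbitrary linear space of symmetric matrices? Does there have to be an algebra, or a group of symmetries, behind them?} We give two answers, according to what is demanded of the eigenvalues.

Suppose first that we only demand the Markov property, in the sense that the law of the spectrum at time $t$ depends on the initial matrix only through its spectrum. Then the polynomial functions of the spectrum form an algebra which contains $|x|^2$ and is stable under the Laplace operator. Such algebras were named Laplacian by Mendes and Radeschi, who showed that they correspond to the manifold submetries of round spheres \cite{MR1,MR2}. We prove that there is no further constraint: the level sets of any Laplacian algebra are the isospectral sets of a linear space of symmetric matrices (Theorem~\ref{thm.univ}). In particular, for $n=16^k$, there is an $n$-dimensional space with a Markov spectrum, whose isospectral sets are cut out by only $8k+2$ equations, and on which no linear map other than $\pm\Id$ preserves the spectrum. We also write down small matrices, built on Clifford systems, in which two of the eigenvalues form a diffusion with any prescribed positive integer exponent $a$.

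Suppose next that we demand what Dyson observed, namely that the martingale parts of the eigenvalues are Brownian motions. We allow any constant covariance, we ask for it only on some open set, and we do not assume the Markov property. Then a group has to be present, and the eigenvalues are linear forms in the radial process of a symmetric space (Proposition~\ref{prop.polar}). Moreover the space of matrices splits into commuting pieces of three kinds (Theorem~\ref{thm.class}): lines, spaces on which the spectrum depends only on the norm, and weighted sums of commuting representations of a simple Lie algebra of real rank at least two. We do not classify the pieces of the second kind. They include all composition formulas for sums of squares, for which see \cite{Shapiro}.

We have not found these converse statements in the literature, but several ingredients are classical. The Laplacian algebras attached to Clifford systems come from Ferus, Karcher and M\"unzner \cite{FKM} and from Radeschi \cite{Rad}. The stability of Laplacian algebras under iterated gradients is used in \cite{MR1}. Encoding a polynomial in the cycles of a layered matrix is an idea familiar from Valiant \cite{Val}; the point here is to do so without letting the spectrum see anything outside the algebra. Our rigidity argument starts from the property L of Motzkin and Taussky \cite{MT} and relies on theorems of Dadok \cite{Dadok}, Simons \cite{Simons} and Gabber--Kac \cite{Kac}. It passes through a description of linear maps which preserve commutativity, with a target of arbitrary size (Proposition~\ref{prop.preserver}). For earlier results on such maps, see \cite{CJR,BS}.

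Section~\ref{sec.images} relates the Markov property to Laplacian algebras. Section~\ref{sec.cliff} works out the Clifford examples by hand, before the general construction of Section~\ref{sec.univ}. Section~\ref{sec.const} produces the symmetric space from a constant carr\'e du champ, and Section~\ref{sec.lie} identifies the matrices.

\section{Images of the Laplace operator and Laplacian algebras}\label{sec.images}

Let $E$ be a Euclidean space of dimension $n\ge1$, with Laplace operator $\Delta$ and carr\'e du champ
$$\Gamma(f,g)=\tfrac12\big(\Delta(fg)-f\Delta g-g\Delta f\big)=\la\nabla f,\nabla g\ra .$$
We denote by $(x_t)$ the Brownian motion with generator $\Delta$. For a polynomial $f$,
\begin{equation}\label{eq.heat}
\mathbb E_xf(x_t)=\sum_{k\ge0}\frac{t^k}{k!}\Delta^kf(x),
\end{equation}
and the sum is finite. Let $\Sym_N$ be the space of real symmetric $N\times N$ matrices. Complex and quaternionic Hermitian matrices are included through their real forms.

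\begin{definition}
A pencil is an injective linear map $M:E\to\Sym_N$. It is isometric if $\tr M(x)^2$ is a constant multiple of $|x|^2$. We write $\Sp(x)\in\R^N$ for the ordered list of eigenvalues of $M(x)$, and call the fibres of $\Sp$ the isospectral sets. The pencil has a Markov spectrum if, for every $t$, the law of $\Sp(x_t)$ given $x_0=x$ depends only on $\Sp(x)$.
\end{definition}

The last condition is Dynkin's criterion. It says that $\Sp(x_t)$ is a Markov process, with the same kernel for all starting points. The process $M(x_t)$ is a general non-degenerate Brownian motion on $M(E)$, and isometric pencils correspond to the trace metric used in \cite{BZ}.

\begin{definition}[\cite{MR1}]
A Laplacian algebra is a subalgebra $\cA\subset\R[E]$ which contains $1$ and $|x|^2$ and satisfies $\Delta\cA\subset\cA$. Its leaves are the classes of the relation ``$f(x)=f(y)$ for all $f\in\cA$''.
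\end{definition}

By the chain rule, polynomials $a_1=|x|^2,a_2,\dots,a_k$ generate a Laplacian algebra exactly when all $\Delta a_i$ and $\Gamma(a_i,a_j)$ are polynomials in $a=(a_1,\dots,a_k)$. In the language of \cite{BZ}, $\Delta$ then has an image under $a$, with polynomial coefficients. The invariants of a compact subgroup of $O(E)$ form a Laplacian algebra, whose leaves are the orbits.

We shall need the iterated gradients
$$\Gamma_j(f,g)=\sum_{i_1,\dots,i_j}\partial_{i_1}\cdots\partial_{i_j}f\;\partial_{i_1}\cdots\partial_{i_j}g,\qquad \Gamma_0(f,g)=fg .$$

\begin{lemma}\label{lem.basic}
A Laplacian algebra $\cA$ is stable under every $\Gamma_j$. It contains finitely many homogeneous polynomials of positive degree whose common level sets are its leaves.
\end{lemma}

\begin{proof}
The first point follows by induction from
$$2\Gamma_{j+1}(f,g)=\Delta\Gamma_j(f,g)-\Gamma_j(\Delta f,g)-\Gamma_j(f,\Delta g).$$
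In particular $\cA$ is stable under the Euler operator $\frac12\Gamma(|x|^2,\cdot)$, so it is spanned by its homogeneous elements. The polynomials $f(x)-f(y)$, for $f\in\cA$ homogeneous, generate an ideal of $\R[E\times E]$. By Hilbert's basis theorem, finitely many of them generate it.
\end{proof}

For a pencil $M$, let $\cA_M$ be the algebra of polynomials which are constant on each isospectral set. It contains every $\tr M^k$, so its common level sets are the isospectral sets.

\begin{proposition}\label{prop.markov}
The following are equivalent.
\begin{enumerate}
\item $M$ has a Markov spectrum.
\item $\cA_M$ is a Laplacian algebra.
\item Some Laplacian algebra $\cA\subset\cA_M$ contains $\tr M^k$ for every $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume 1 and let $f\in\cA_M$. The map $\Sp$ is continuous and proper, so $f$ is a continuous function of $\Sp$. Hence \eqref{eq.heat} is constant on isospectral sets for every $t$, and $\Delta f\in\cA_M$. Thus $\cA_M$ is stable under $\Delta$, and so under $\Gamma$. Write $\tr M(x)^2=\la Qx,x\ra$, where $Q$ is positive definite, and set $q_j=\la Q^jx,x\ra$. Since $\Gamma(q_1,q_j)=4q_{j+1}$, all $q_j$ with $j\ge1$ belong to $\cA_M$. The identity is a polynomial in $Q$ without constant term, so $|x|^2\in\cA_M$. This gives 2, which clearly implies 3.

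Assume 3. If $F$ is a symmetric polynomial on $\R^N$, then $F\circ\Sp\in\cA$, and by \eqref{eq.heat} the expectation $\mathbb E_xF(\Sp(x_t))$ depends only on $\Sp(x)$. Apply an independent uniform permutation to the coordinates of $\Sp(x_t)$. All moments of the resulting vector depend only on $\Sp(x)$. This vector has Gaussian tails, so its moments determine its law, and hence that of $\Sp(x_t)$.
\end{proof}

\section{Symmetric matrices on Clifford systems}\label{sec.cliff}

Let $m\ge1$. A Clifford system on $E=\R^{2l}$ is a family of symmetric matrices $S_0,\dots,S_m$ such that $S_iS_j+S_jS_i=2\delta_{ij}\Id$. It exists exactly when $l$ is a multiple of $\delta(m)$, where
$$\big(\delta(1),\dots,\delta(8)\big)=(1,2,4,4,8,8,8,8),\qquad\delta(m+8)=16\,\delta(m),$$
see \cite{FKM}. The $S_i$ have trace $0$. With $r=|x|^2$ and $\pi_i=\la S_ix,x\ra$, one has $\la S_ix,S_jx\ra=\delta_{ij}r$, and therefore
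\begin{equation}\label{eq.pi}
\Delta r=4l,\quad\Delta\pi_i=0,\quad\Gamma(r,r)=4r,\quad\Gamma(r,\pi_i)=4\pi_i,\quad\Gamma(\pi_i,\pi_j)=4\delta_{ij}r .
\end{equation}
Let $C(x)$ be the $2l\times(m+2)$ matrix with columns $x,S_0x,\dots,S_mx$, and set
$$M(x)=\frac1{\sqrt2}\begin{pmatrix}0&C(x)\\C(x)^t&0\end{pmatrix}.$$

\begin{proposition}\label{prop.cliff}
Let $l\ge m+2$. The pencil $M$ is isometric and has a Markov spectrum. Its characteristic polynomial is
$$\det(X\Id-M)=X^{2l-m-2}\Big(X^2-\frac{s_1^2+s_2^2}2\Big)^m(X^2-s_1^2)(X^2-s_2^2),$$
where $s_1\geq s_2\geq 0$ satisfy, on the dense open set $\{s_1>s_2>0\}$,
\begin{equation}\label{eq.B2}
\Gamma(s_i,s_j)=\delta_{ij},\qquad\Delta s_i=\partial_{s_i}\log\Big((s_1^2-s_2^2)^m(s_1s_2)^{l-m-1}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $F=\sum\pi_i^2$ and $p=\sqrt F$. The matrix
$$\frac12C^tC=\frac12\begin{pmatrix}r&\pi^t\\\pi&r\,\Id\end{pmatrix}$$
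has eigenvalues $s_1^2=(r+p)/2$, $s_2^2=(r-p)/2$, and $r/2$ with multiplicity $m$. This gives the characteristic polynomial, whose coefficients lie in $\R[r,F]$. Moreover $\tr M^2=(m+2)r$ and $\tr M^4=(1+m/2)r^2+F$, so the traces of the powers of $M$ generate $\R[r,F]$. From \eqref{eq.pi},
$$\Delta F=8(m+1)r,\qquad\Gamma(r,F)=8F,\qquad\Gamma(F,F)=16rF .$$
Hence this algebra is Laplacian, and Proposition~\ref{prop.markov} applies. Since $\Delta r^2=8(l+1)r$, neither $F$ nor $r^2-F$ vanishes identically, and $\{s_1>s_2>0\}$ is dense.

On this set, $\Gamma(p,p)=4r$, $\Gamma(r,p)=4p$ and $\Delta p=4mr/p$. It follows that $\Gamma(s_i^2,s_j^2)=4\delta_{ij}s_i^2$ and, for $\{i,j\}=\{1,2\}$,
$$\Delta s_i=\frac{\Delta(s_i^2)-2}{2s_i}=\frac1{s_i}\Big(l-1+m\frac{s_i^2+s_j^2}{s_i^2-s_j^2}\Big)=\frac{l-m-1}{s_i}+\frac{2ms_i}{s_i^2-s_j^2}.\qedhere$$
\end{proof}

The eigenvalues $s_1$ and $s_2$ thus repel each other with the exponent $a=m$, which is an arbitrary positive integer. The eigenvalues $\pm\sqrt{(s_1^2+s_2^2)/2}$ carry no further information, and one might hope to remove them by a better choice of matrices. Corollary~\ref{cor.spectator} will show that in general this cannot be done.

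\section{Symmetric matrices on general Laplacian algebras}\label{sec.univ}

Let $H_j$ be the space of homogeneous polynomials of degree $j$ in a variable $\xi\in E$. We give $\bigoplus_jH_j$ the scalar product for which the monomials in orthonormal coordinates are orthogonal and $\|\xi^\alpha\|^2=\alpha!$. For $g\in H_j$ one has $\|g\|^2=\Gamma_j(g,g)/j!$, so this product is $O(E)$-invariant.

For $x\in E$, let $b=b(x)$ be the derivative in the direction $x$. Its adjoint $b^*$ is the multiplication by $\la x,\xi\ra$, and
\begin{equation}\label{eq.ccr}
bb^*-b^*b=|x|^2\,\Id .
\end{equation}
If $g\in H_j$, then $b^jg=j!\,g(x)$. Applying this to $f\in H_d$ and to its derivatives of order $d-j$, we get
\begin{equation}\label{eq.fock}
b^df=d!\,f(x),\qquad\|b^jf\|^2=\frac{(j!)^2}{(d-j)!}\,\Gamma_{d-j}(f,f)(x),\quad0\le j\le d .
\end{equation}

Fix $f\in H_d$ with $d\ge1$. Let $W=H_0\oplus\dots\oplus H_{d-1}$, and let $D(x)$ be the compression of $b+b^*$ to $W$. We join the lowest level of $W$ to the highest by means of $f$. With $u=1\in H_0$ and $v=bf\in H_{d-1}$, define
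$$M_f(x)=D(x)+uv^t+vu^t .$$
This is a symmetric operator on $W$ which depends linearly on $x$.

\begin{lemma}\label{lem.Mf}
\begin{enumerate}
\item If $f$ belongs to a Laplacian algebra $\cA$, then $\tr M_f^k\in\cA$ for all $k$.
\item $\tr M_f^d-\tr M_{-f}^d=4d\cdot d!\,f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expand $\tr M_f^k$. Apart from $\tr D^k$, every term is a product of factors of the forms
$$\la u,D^iu\ra,\qquad\la u,D^iv\ra,\qquad\la v,D^iv\ra .$$
The polynomials $\tr D^k$ and $\la u,D^iu\ra$ are $O(E)$-invariant, so they lie in $\R[|x|^2]$.

The projection onto $W$ keeps or kills a homogeneous polynomial according to its degree alone. Hence $D^iv$ is a sum of words in $b$ and $b^*$ applied to $f$, over a set of words which does not depend on $x$. The same holds for $b^*D^iv$. By \eqref{eq.ccr}, each word is a linear combination of operators $(b^*)^jb^{j'}$ with coefficients in $\R[|x|^2]$. For reasons of degree, $\la u,(b^*)^jb^{j'}f\ra$ vanishes unless $(j,j')=(0,d)$, and
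$$\la f,(b^*)^jb^{j'}f\ra=\delta_{jj'}\|b^jf\|^2 .$$
By \eqref{eq.fock} and Lemma~\ref{lem.basic}, both $\la u,D^iv\ra$ and $\la v,D^iv\ra=\la f,b^*D^iv\ra$ belong to $\cA$. This proves 1.

The left side of 2 is twice the sum of those terms of $\tr M_f^d$ in which $v$ occurs an odd number of times. Such a term contains a factor $\la u,D^iv\ra$, which is zero unless $i\ge d-1$. So only the terms with $d-1$ letters $D$ remain. Their sum is $2d\la u,D^{d-1}v\ra=2d\cdot d!\,f(x)$.
\end{proof}

The spectrum of a direct sum does not record which summand each eigenvalue comes from. A Clifford system allows us to keep the summands apart.

\begin{lemma}\label{lem.glue}
Let $\cA$ be a Laplacian algebra, and let $M_1,\dots,M_q$ be linear maps from $E$ to spaces of symmetric matrices, with $\tr M_j^k\in\cA$ for all $j,k$. There is an isometric pencil $M$ such that $\tr M^k\in\cA$ for all $k$, and such that the spectrum of $M(x)$ determines the spectrum of each $M_j(x)$.
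\end{lemma}

\begin{proof}
Write $\sum_j\tr M_j(x)^2=\la Qx,x\ra$. Choose $c>0$ and a symmetric matrix $R$ with $2R^2=c\,\Id-Q$, and add to the list
$$M_{q+1}(x)=\begin{pmatrix}0&(Rx)^t\\Rx&0\end{pmatrix}.$$
Its odd powers have trace $0$, and $\tr M_{q+1}^{2k}=2|Rx|^{2k}\in\cA$ for $k\ge1$. Now $\sum_{j\le q+1}\tr M_j^2=c|x|^2$. After multiplying all the $M_j$ by one positive constant, we may assume that their operator norms are at most $|x|$.

Take a Clifford system with $m=n$, on some auxiliary space, and put $\gamma(x)=\sum_{i=1}^nx_iS_i$. Its eigenvalues are $\pm|x|$, with equal multiplicities. Define
$$M(x)=\bigoplus_{j=1}^{q+1}\big(3j\,\gamma(x)\otimes\Id+\Id\otimes M_j(x)\big).$$
The eigenvalues of the $j$-th block are $\pm3j|x|+\mu$, where $\mu$ runs over the spectrum of $M_j(x)$. In $\tr M^k$ the odd powers of $|x|$ cancel, so $\tr M^k\in\cA$. Also $\tr M^2$ is a positive multiple of $|x|^2$. Thus $M$ is an isometric pencil, and its spectrum determines $|x|$. For $x\ne0$, the eigenvalues lying in $[(3j-1)|x|,(3j+1)|x|]$ are exactly the numbers $3j|x|+\mu$, each repeated a fixed number of times. They determine the spectrum of $M_j(x)$.
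\end{proof}

\begin{theorem}\label{thm.univ}
A partition of $E$ consists of the isospectral sets of a pencil with a Markov spectrum if and only if it consists of the leaves of a Laplacian algebra. The pencil may always be chosen isometric.
\end{theorem}

\begin{proof}
The condition is necessary by Proposition~\ref{prop.markov}. Conversely, let $\cA$ be a Laplacian algebra, and let $f_1,\dots,f_k\in\cA$ be given by Lemma~\ref{lem.basic}. By the first part of Lemma~\ref{lem.Mf}, we may apply Lemma~\ref{lem.glue} to the $2k$ maps $M_{\pm f_i}$. Let $M$ be the resulting pencil. The traces of its powers lie in $\cA$, so its spectrum is constant on each leaf. By the second part of Lemma~\ref{lem.Mf}, its spectrum determines every $f_i(x)$, and hence the leaf of $x$. So the leaves are the isospectral sets. In particular $\cA\subset\cA_M$, and the spectrum is Markov by Proposition~\ref{prop.markov}.
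\end{proof}

If $a=(a_1,\dots,a_k)$ generates $\cA$, then $a$ and $\Sp$ are proper continuous maps with the same fibres. The processes $a(x_t)$ and $\Sp(x_t)$ therefore correspond under a homeomorphism of their state spaces. For example, the projection of Brownian motion to $E/G$ is a spectral process for every compact group $G\subset O(E)$. At the other extreme, there may be almost no symmetry.

\begin{corollary}\label{cor.nosym}
Let $k\ge1$ and $n=16^k$. There is an isometric pencil on $\R^n$ with a Markov spectrum, whose isospectral sets are the common level sets of $8k+2$ quadratic forms, and such that the only linear maps $g$ with $\Sp\circ g=\Sp$ are $\pm\Id$.
\end{corollary}

\begin{proof}
Take a Clifford system with $m=8k$ and $2l=2\delta(m)=n$. By \eqref{eq.pi}, the algebra $\R[r,\pi_0,\dots,\pi_m]$ is Laplacian, and we apply Theorem~\ref{thm.univ} to it. A linear map preserves the spectrum exactly when it preserves $r$ and all the $\pi_i$, that is, when it is orthogonal and commutes with all the $S_i$. The Clifford algebra on $8k$ generators is simple, of dimension $2^{8k}=n^2$. Hence $S_1,\dots,S_{8k}$ generate all $n\times n$ matrices, and $g$ is scalar.
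\end{proof}

For $k=1$, the isospectral sets in the unit sphere are the fibres of the octonionic Hopf fibration $S^{15}\to S^8$.

\section{Spectra with a constant carr\'e du champ}\label{sec.const}

Let $M$ be a pencil. The number of distinct eigenvalues of $M(x)$ is maximal on a dense open set $\Omega_0$. There the distinct eigenvalues $\lambda_1<\dots<\lambda_k$ and the spectral projectors $\Pi_i$ are analytic, and the multiplicities $n_i$ are locally constant. Differentiating $M\Pi_i=\lambda_i\Pi_i$ in a direction $y$ and multiplying by $\Pi_i$ gives
\begin{equation}\label{eq.pert}
\Pi_i(x)M(y)\Pi_i(x)=\la\nabla\lambda_i(x),y\ra\,\Pi_i(x).
\end{equation}

\begin{definition}
A pencil is of Dyson type if all the functions $\Gamma(\lambda_i,\lambda_j)$ are constant on some non-empty open subset of $\Omega_0$.
\end{definition}

This means that, while $x_t$ stays in that subset, the martingale part of $(\lambda_i(x_t))$ is a Brownian motion, possibly degenerate. Nothing is assumed about the drift.

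The examples come from symmetric spaces. We call \emph{Cartan space} an orthogonal sum
$$E=E_0\oplus\fp_1\oplus\dots\oplus\fp_q,$$
where $\fg_j=\fk_j\oplus\fp_j$ is a Cartan decomposition of a non-compact real simple Lie algebra, and $\fp_j$ carries a positive multiple of the Killing form. Brackets are taken in $E_0\oplus\bigoplus\fg_j$, with $E_0$ central. Let $K\subset SO(E)$ be the connected group with Lie algebra $\bigoplus\ad\fk_j$.

We use the following classical facts \cite{Hel1,Hel2}. The normal space at $x$ to the orbit $Kx$ is $\{y\in E:[x,y]=0\}$. The maximal abelian subspaces $\fa\subset E$ are conjugate under $K$, and their dimension is the rank. Each orbit $Kx$ meets a closed Weyl chamber of $\fa$ in one point $h(x)$. On the dense open set where $h(x)$ is interior to the chamber, one has, for linear forms $w,w'$ on $\fa$,
\begin{equation}\label{eq.radial}
\Gamma(w\circ h,w'\circ h)=\la w,w'\ra,\qquad\Delta(w\circ h)=\sum_{\alpha>0}m_\alpha\frac{\la\alpha,w\ra}{\alpha(h)} .
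\end{equation}
Here $\alpha$ runs over the positive restricted roots and $m_\alpha$ is the multiplicity. The radial process $h(x_t)$ has reversible density $\prod_{\alpha>0}\alpha(h)^{m_\alpha}$.

We also use Dadok's theorem \cite{Dadok}: \emph{if $G\subset SO(E)$ is compact and connected, and some subspace meets every $G$-orbit, always orthogonally, then $E$ has a structure of Cartan space for which $K$ and $G$ have the same orbits.}

\begin{proposition}\label{prop.polar}
A pencil $M$ is of Dyson type if and only if $E$ has a structure of Cartan space such that
\begin{enumerate}
\item $\Sp$ is invariant under $K$;
\item $[M(x),M(y)]=0$ whenever $[x,y]=0$.
\end{enumerate}
In this case there are linear forms $w_1,\dots,w_N$ on $\fa$ such that, for all $x\in E$, the eigenvalues of $M(x)$ are $w_1(h(x)),\dots,w_N(h(x))$.
\end{proposition}

\begin{proof}
Assume 1 and 2. The matrices of $M(\fa)$ are simultaneously diagonalizable, which gives the forms $w_i$, and 1 gives the last assertion. Near a point where $h$ is interior to the chamber and distinct forms take distinct values, \eqref{eq.radial} shows that the $\Gamma(\lambda_i,\lambda_j)$ are constant.

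Conversely, suppose that they are constant on a ball $\Omega\subset\Omega_0$. For $x\in\Omega$, set
$$\fa_x=\operatorname{span}\{\nabla\lambda_i(x)\},\qquad\fz_x=\{y\in E:[M(x),M(y)]=0\}.$$

We first show that $\fa_x=\fz_x$, and that $M(\fa_x)$ is commutative. Let $y\in\fa_x$, and write $y=\nabla\varphi(x)$, where $\varphi$ is a linear combination of the $\lambda_i$ with constant coefficients. Since $|\nabla\varphi|$ is constant, $(\operatorname{Hess}\varphi)\nabla\varphi=0$. So for small $t$ the integral curve of $\nabla\varphi$ through $x$ is $x+ty$. Along it, $\lambda_i$ has the constant derivative $\Gamma(\lambda_i,\varphi)$, whence
$$\lambda_i(x+ty)=\lambda_i(x)+t\la\nabla\lambda_i(x),y\ra .$$
Taking the coefficient of $t^2$ in $\tr M(x+ty)^2$ and using \eqref{eq.pert}, we find
$$\tr M(y)^2=\sum_in_i\la\nabla\lambda_i(x),y\ra^2=\sum_i\tr\big(\Pi_iM(y)\Pi_i\big)^2 .$$
Therefore the blocks $\Pi_iM(y)\Pi_j$ with $i\ne j$ vanish, and $M(y)$ is a linear combination of the $\Pi_i(x)$. Thus $M(\fa_x)$ is commutative and $\fa_x\subset\fz_x$. If $y\in\fz_x$ is orthogonal to $\fa_x$, then $M(y)=\sum_i\Pi_iM(y)\Pi_i=0$ by \eqref{eq.pert}, so $y=0$. This proves that $\fa_x=\fz_x$. In particular $x\in\fa_x$.

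We now construct the symmetries. Let $G$ be the identity component of the compact group $\{g\in O(E):\Sp\circ g=\Sp\}$. To each antisymmetric $N\times N$ matrix $Y$, associate the antisymmetric operator $A_Y$ on $E$ defined by
$$\la A_Yx,y\ra=\tr\big(Y[M(x),M(y)]\big).$$
For $x\in\Omega$, the vectors $A_Yx$ fill $\fz_x^\perp=\fa_x^\perp$ as $Y$ varies. So the polynomials $\la A_Yx,\nabla\tr M(x)^j\ra$ vanish on $\Omega$, and hence on $E$. This means that $\exp(tA_Y)\in G$. Consequently the tangent space $T_x(Gx)$ contains $\fa_x^\perp$. The opposite inclusion holds because $G$ preserves the eigenvalues, and so
\begin{equation}\label{eq.normal}
T_x(Gx)=\fa_x^\perp,\qquad x\in\Omega .
\end{equation}

Fix $z\in\Omega$. Every orbit meets $\fa_z$. Indeed, if $y$ maximizes $\la y,z\ra$ on the orbit, then $\la y,Az\ra=-\la Ay,z\ra=0$ for all $A$ in the Lie algebra of $G$. Next, if $x\in\fa_z\cap\Omega$, then $\fa_z\subset\fz_x=\fa_x$, because $M(\fa_z)$ is commutative. By \eqref{eq.normal}, $Ax\perp\fa_z$ for all such $A$ and $x$. Since $\fa_z\cap\Omega$ is a neighbourhood of $z$ in $\fa_z$, this extends by linearity to all $x\in\fa_z$. Thus $\fa_z$ meets the orbits orthogonally, and Dadok's theorem provides a structure of Cartan space satisfying 1.

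Finally, by \eqref{eq.normal}, $\fa_z$ is the centralizer of $z$ in $E$, so it contains a maximal abelian subspace. Any two commuting elements therefore lie in $g\fa_z$ for some $g\in K$. As $g$ is an isometry preserving the spectrum, our hypothesis holds on $g\Omega$, and $\fa_{gz}=g\fa_z$. By the first step, $M(g\fa_z)$ is commutative. This proves 2.
\end{proof}

\section{Symmetric matrices on simple Lie algebras}\label{sec.lie}

Proposition~\ref{prop.polar} describes the eigenvalues, but not yet the matrices. Until Theorem~\ref{thm.class}, let $\fg=\fk\oplus\fp$ be a real simple Lie algebra of real rank at least $2$. Recall that $[\fp,\fp]=\fk$, and that $\fk$ acts faithfully and irreducibly on $\fp$. Let $\mathcal R$ be the kernel of the bracket $\Lambda^2\fp\to\fk$.

\begin{lemma}\label{lem.span}
$\mathcal R$ is spanned by the bivectors $x\wedge y$ with $[x,y]=0$.
\end{lemma}

\begin{proof}
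Under the duality between $\Lambda^2\fp$ and the antisymmetric operators on $\fp$, the annihilator of $\mathcal R$ is $\ad\fk$. So let $A$ be antisymmetric, with $\la Ax,y\ra=0$ whenever $[x,y]=0$. We must show that $A\in\ad\fk$. The field $Ax$ is tangent to the $K$-orbits. Hence $A$ lies in the Lie algebra of $\widehat K$, the identity component of the group of orthogonal maps preserving every $K$-orbit.

We apply Simons' theorem \cite{Simons}: \emph{if a compact connected group acts orthogonally and irreducibly, and is not transitive on the unit sphere, then it preserves every algebraic curvature tensor with values in its Lie algebra.} The group $\widehat K$ contains $K$, and it is not transitive because the rank is at least $2$. So it preserves the tensor $[[x,y],z]$. It follows that $A$ normalizes $\ad\fk$ and extends to a derivation of $\fg$ preserving $\fk$ and $\fp$. Since derivations of $\fg$ are inner, $A\in\ad\fk$.
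\end{proof}

Consider the graded Lie algebra
$$\fu=\fp\,t\oplus\fk\,t^2\oplus\fp\,t^3\oplus\fk\,t^4\oplus\cdots\subset\fg\otimes\R[t],$$
which is generated by $\fp\,t$. The next lemma can also be read from the homology computation of Garland and Lepowsky \cite{GL}.

\begin{lemma}\label{lem.present}
Let $U$ be the quotient of the free Lie algebra on the vector space $\fp$ by the ideal generated by $\mathcal R$. The natural map $U\to\fu$ is an isomorphism.
\end{lemma}

\begin{proof}
The map is onto, and bijective in degrees $1$ and $2$. We may complexify.

If $\fg_\C$ is simple, we use \cite[Theorems 8.5 and 8.6]{Kac}. They identify $\fu_\C$ with the part of positive degree of an affine Kac--Moody algebra of twist $\tau\in\{1,2\}$. The grading gives the Chevalley generators $e_i$ degrees $d_i\in\{0,1\}$, with $\tau\sum_ia_id_i=2$, where the $a_i$ are the marks of the Dynkin diagram. If $\fg$ is a complex Lie algebra, then $\fp=i\fk$ and $\fu_\C\simeq t\,\fk_\C[t]$. This is the part of positive degree of the untwisted affine algebra of $\fk_\C$, with $d_0=1$ and all other $d_i=0$.

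In both cases the $e_i$ generate $\fn\ltimes\fu_\C$, where $\fn\subset\fk_\C$ is generated by those of degree $0$. By the Gabber--Kac theorem \cite[Theorem 9.11]{Kac}, this algebra is presented by the relations
$$(\ad e_i)^{1-a_{ij}}e_j=0,\qquad i\ne j,$$
where $(a_{ij})$ is the Cartan matrix. Such a relation has degree $(1-a_{ij})d_i+d_j$. This exceeds $2$ only if two nodes of degree $1$ are adjacent, or a node of degree $1$ has a longer neighbour, or the diagram is $A_1^{(1)}$. Tables Aff~1 and Aff~2 of \cite[Chapter 4]{Kac} leave the following possibilities.
$$\begin{array}{|l|l|l|}\hline
\text{diagram}&\text{nodes of degree }1&\fg\\\hline\hline
A_l^{(1)}&\text{two adjacent nodes}&\mathfrak{su}(l,1)\\\hline
B_l^{(1)}&\alpha_l&\mathfrak{so}(2l,1)\\\hline
C_l^{(1)}&\alpha_1\text{ or }\alpha_{l-1}&\mathfrak{sp}(l-1,1)\\\hline
D_{l+1}^{(2)}&\alpha_0\text{ or }\alpha_l&\mathfrak{so}(2l+1,1)\\\hline
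A_1^{(1)}&\alpha_0\text{ (complex case)}&\mathfrak{sl}(2,\C)\\\hline
\end{array}$$
All these algebras have real rank one. So, for our $\fg$, every relation has degree at most $2$.

Since $\mathcal R$ is $\fk$-invariant, $\fn$ acts on $U_\C$ by derivations. The map $\fn\ltimes U_\C\to\fn\ltimes\fu_\C$ is bijective in degrees at most $2$. Hence the $e_i$ lift to elements satisfying the same relations, and the map has a graded homomorphic section. The image of this section contains $\fn$ and $\fp_\C$, so the section is onto, and the map is an isomorphism.
\end{proof}

A representation $\rho$ of $\fg$ on $\R^N$ is called \emph{self-adjoint} if $\rho(\fp)$ consists of symmetric matrices and $\rho(\fk)$ of antisymmetric ones. We say that two linear maps into matrices commute if their images commute elementwise.

\begin{proposition}\label{prop.preserver}
Let $\fg$ be simple of real rank at least $2$, and let $M:\fp\to\Sym_N$ be a linear map such that $[M(x),M(y)]=0$ whenever $[x,y]=0$. Then
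$$M(x)=M_0(x)+\sum_{i=1}^sc_i\,\rho_i(x),$$
where $c_i>0$, the $\rho_i$ are pairwise commuting self-adjoint representations of $\fg$, and $M_0:\fp\to\Sym_N$ is a linear map which commutes with itself and with all the $\rho_i$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem.span} and~\ref{lem.present}, there is a representation $\Phi$ of $\fu$ on $\R^N$ with $\Phi(xt)=M(x)$.

For an orthonormal basis $(h_a)$ of $\fp$, the operator $\sum_a(\ad h_a)^2$ on $\fp$ is symmetric, non-negative, non-zero and $K$-equivariant. It is therefore a positive scalar, and we rescale the $h_a$ so that it is the identity. The operator
$$T=\sum_a\big(\ad M(h_a)\big)^2$$
on $\Sym_N$ is symmetric and non-negative for the trace form. Its kernel consists of the symmetric matrices commuting with $M(\fp)$. Since $\Phi$ is a representation, $T\Phi(xt^{2j+1})=\Phi(xt^{2j+3})$. So for every polynomial $q$,
\begin{equation}\label{eq.T}
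\Phi\big(x\,t\,q(t^2)\big)=q(T)M(x),\qquad x\in\fp .
\end{equation}
For each eigenvalue $c^2$ of $T$, with $c\ge0$, choose a polynomial $q_c$ such that $q_c(T)$ is the corresponding spectral projector. Set $M_c(x)=q_c(T)M(x)$, so that $M=\sum_cM_c$.

For $c\ne c'$, formula \eqref{eq.T} gives
$$[M_c(x),M_{c'}(y)]=\Phi\big([x,y]\,t^2(q_cq_{c'})(t^2)\big)=\big[M(x),(q_cq_{c'})(T)M(y)\big]=0 .$$
Similarly,
\begin{equation}\label{eq.triple}
\big[[M_c(x),M_c(y)],M_c(z)\big]=\Phi\big([[x,y],z]\,t^3q_c(t^2)^3\big)=c^2M_c\big([[x,y],z]\big).
\end{equation}
For $c>0$, define $\rho_c(x)=M_c(x)/c$ for $x\in\fp$, and $\rho_c(Z)=c^{-2}\Phi\big(Z\,t^2q_c(t^2)^2\big)$ for $Z\in\fk$. By construction $\rho_c$ respects brackets of two elements of $\fp$. By \eqref{eq.triple} and $\fk=[\fp,\fp]$, it respects brackets of $\fk$ with $\fp$, and then by the Jacobi identity those of $\fk$ with $\fk$. So the $\rho_c$ are self-adjoint representations. They commute with each other and with $M_0$, because $\fp$ generates $\fg$. Finally $M_0$ takes values in $\ker T$, so it commutes with $M$, and hence with $M-\sum_{c>0}M_c=M_0$.
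\end{proof}

\begin{theorem}\label{thm.class}
A pencil $M$ is of Dyson type if and only if $E$ is an orthogonal sum of subspaces $F$, such that the restrictions of $M$ to different summands commute, and each summand is of one of the following kinds.
\begin{enumerate}
\item[(a)] $F$ is a line.
\item[(b)] $\dim F\ge2$, and for $x\in F$ the spectrum of $M(x)$ depends only on $|x|$.
\item[(c)] $F=\fp$, with a multiple of the Killing form, for a real simple Lie algebra $\fg=\fk\oplus\fp$ of real rank at least $2$. On $F$ one has $M=\sum_ic_i\rho_i$, where $c_i>0$ and the $\rho_i$ are pairwise commuting self-adjoint representations of $\fg$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the following observation twice. Suppose that the spectrum of $M(x)$ is constant as $x$ runs over a connected set, and that all these matrices preserve a subspace $W$. Then the spectrum of $M(x)|_W$ is also constant, since it is continuous and takes finitely many values.

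Let $M$ be of Dyson type. Take the decomposition of Proposition~\ref{prop.polar}, and split $E_0$ into orthogonal lines. The restrictions to different summands commute. If $\fp_j$ has rank one, the $K$-orbits in it are spheres, and we are in case (b). Otherwise Proposition~\ref{prop.preserver} applies, and it remains to see that $M_0=0$. Let $W$ be a joint eigenspace of $M_0(\fp_j)$, on which $M_0(x)=\ell(x)\Id$. It is invariant under the $\rho_i$. Representations of $\fg_j$ are traceless, so the trace of $M(x)|_W$ is $\ell(x)\dim W$. By the observation, $\ell$ is a $K$-invariant linear form on $\fp_j$, and hence $\ell=0$.

Conversely, such a decomposition makes $E$ a Cartan space, where a summand of kind (b) and dimension $d$ is attached to $\mathfrak{so}(d,1)$. Condition 2 of Proposition~\ref{prop.polar} holds, since commuting elements of such a summand are proportional. On each summand $F$ the spectrum is $K$-invariant. In case (c) this is because $\exp\sum_i\rho_i(Z)$ conjugates $M(x)$ into $M(e^{\ad Z}x)$ for $Z\in\fk$. Now let $x\in F$ and $x'\perp F$. Apply the observation to the orbit of $x$ and to the eigenspaces of $M(x')$. It shows that $\Sp(x+x')$ does not change when $x$ moves in its orbit. This gives condition 1.
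\end{proof}

The full spaces of real, complex and quaternionic Hermitian matrices of size $d\ge3$ consist of a line and one summand of kind (c), with $\fg=\mathfrak{sl}(d,\R)$, $\mathfrak{sl}(d,\C)$ or $\mathfrak{sl}(d,\mathbb H)$. The root multiplicities of these algebras are the exponents $1,2,4$ found in \cite{BZ}. Kind (b) contains the span of any Clifford system. It also contains $\left(\begin{smallmatrix}0&B(x)\\B(x)^t&0\end{smallmatrix}\right)$ for every linear family of rectangular matrices with $B(x)^tB(x)=|x|^2\Id$, that is, for every composition formula for sums of squares.

We can now return to Section~\ref{sec.cliff}. The next table lists, up to isomorphism, the simple Lie algebras with restricted root system $B_2$ or $BC_2$, see \cite[Chapter X]{Hel1}. For them the radial density is $(s_1^2-s_2^2)^a(s_1s_2)^{a'}$ in suitable orthonormal coordinates.
$$\begin{array}{|c||c|c|c|c|c|c|}\hline
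\fg&\mathfrak{so}(2,q)&\mathfrak{su}(2,q)&\mathfrak{sp}(2,q)&\mathfrak{so}(5,\C)&\mathfrak{so}^*(10)&\mathfrak e_{6(-14)}\\\hline
a&1&2&4&2&4&6\\\hline
a'&q-2&2q-3&4q-5&2&5&9\\\hline
\end{array}$$

\begin{corollary}\label{cor.spectator}
Let $m\notin\{1,2,4\}$ and $l\ge m+11$ be positive integers. There is no pencil whose non-zero eigenvalues on some non-empty open set are $\pm s_1,\pm s_2$, with any multiplicities, where $s_1>s_2>0$ satisfy \eqref{eq.B2}.
\end{corollary}

\begin{proof}
Such a pencil would be of Dyson type. The forms $w_i$ of Proposition~\ref{prop.polar} span the dual of $\fa$, because $M$ is injective. So on a smaller open set, $s_1$ and $s_2$ are the coordinates of $h$ in an orthonormal basis of $\fa$. Comparing \eqref{eq.B2} with \eqref{eq.radial} shows that $\prod\alpha^{m_\alpha}$ is proportional to $(s_1^2-s_2^2)^m(s_1s_2)^{l-m-1}$. Hence the root system is $B_2$ or $BC_2$, and $\{m,l-m-1\}$ is one of the pairs $\{a,a'\}$ in the table. Each of these pairs contains $1$, $2$ or $4$, or equals $\{6,9\}$, which our assumptions exclude.
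\end{proof}

When in addition $\delta(m)$ divides $l$, the diffusion \eqref{eq.B2} is thus carried by the spectrum of the matrices of Proposition~\ref{prop.cliff}, but by no matrices having only the eigenvalues $0,\pm s_1,\pm s_2$.

\begin{remark}
A pencil with a Markov spectrum keeps this property for the Ornstein--Uhlenbeck process, which is a Brownian motion after a deterministic change of scale and time. It also keeps it for the spherical Brownian motion. Indeed, if $\mathcal E$ is the Euler operator, the spherical Laplacian $|x|^2\Delta-\mathcal E^2-(n-2)\mathcal E$ preserves each homogeneous component of $\cA_M$, and the moment argument of Proposition~\ref{prop.markov} applies.
\end{remark}

\end{document}
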